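\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{crt}{Criterion}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}

\title{Critical values of optimal order and an arithmetic criterion of
consistency for the correlogram of a stationary Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the correlogram of a centered stationary Gaussian process with
continuous covariance function. For the $L_p$ criterion of Kozachenko and
Troshki, the least normalized critical value that is valid for all such
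processes is found up to absolute constants. At a fixed level and for lags up
to the averaging time $T$, it has order $\sqrt p$ instead of $p$. For any choice
of $p=p(T)\in[1,\infty]$, we prove that the correlogram is consistent in the
normalized $L_p[0,T]$ norm if and only if the largest spectral mass of a
dissociated family of at most $p$ frequency cells, of length about $1/T$, tends
to zero. The convergence then holds almost surely.
\end{abstract}

\section{Introduction}\label{sec1}

We determine how far the results of Kozachenko and Troshki \cite{KT} on the
correlogram can be improved when the exponent $p$ is large and the interval of
lags is long. Throughout, $X$ is a real, centered, measurable, stationary
Gaussian process on $\mathbb R$ with a continuous covariance function
$\rho(\tau)=\int_{[0,\infty)}\cos\lambda\tau\,F(d\lambda)$, $\rho(0)>0$. Put
\[
\hat\rho_T(\tau)=\frac1T\int_0^T X(t+\tau)X(t)\,dt,\qquad
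Y_T=\hat\rho_T-\rho,\qquad
C_p=\int_0^A\bigl(\E Y_T^2(\tau)\bigr)^{p/2}d\tau .
\]
The criterion of \cite{KT} at level $\delta$ rests on a bound $xC_p^{1/p}$ for
the $L_p[0,A]$ norm of $Y_T$, where $x$ has order $p+\ln(1/\delta)$. It is also
shown there that $C_p\to0$ as $T\to\infty$ if $p$ and $A$ are fixed and $\rho$
vanishes at infinity.

The case $p=2$ goes back to Kozachenko and Fedoryanych \cite{KF}. For the
uniform metric on a fixed interval of lags, see the paper \cite{BZ} and the book
\cite{BK}. In discrete time, Hannan \cite{H} proved almost sure convergence,
uniformly over all lags, for ergodic purely nondeterministic sequences. Rates
under further assumptions were obtained in \cite{ACH} and \cite{XW}. These three
papers give sufficient conditions, which exclude singular spectra. Moment
inequalities for Gaussian quadratic forms with values in a normed space were
proved in \cite{ALM} and \cite{BMM}. They apply to all square Gaussian
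processes, and in that class the order $p$ cannot be lowered
(Remark~\ref{r:general}).

The connection between random Fourier series and dissociated sets comes from the
theory of Sidon sets; see Marcus and Pisier \cite{MP} and Pisier \cite{P}. From
this theory we take Riesz products, a theorem of Bourgain \cite{B}, and an
estimate of Rodr\'iguez-Piazza (see \cite[Theorem~3.4]{LLQR}).

We have two aims. The first is to find the least factor $x$ that is valid for
every $\rho$. For $\delta\le1/2$, it equals, up to absolute constants,
\[
\sqrt p+\ln(1/\delta)+\sqrt{\ln(1/\delta)\,\min\{p,\ln(1+A/T)\}} .
\]
The second is to describe all processes for which the correlogram is consistent
in the normalized $L_p[0,T]$ norm, where $p\in[1,\infty]$ may depend on $T$. The
answer is an arithmetic condition on $F$, and it is the same for convergence in
probability and with probability one. The condition holds whenever $\rho$
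vanishes at infinity. For every $p(T)\to\infty$, we construct two nonatomic
spectral measures, related by a bi-Lipschitz change of frequency, of which one
satisfies the condition and the other does not.

Section~\ref{sec2} collects the auxiliary facts. Section~\ref{sec3} deals with
the critical value. In Section~\ref{sec4}, the mean error is estimated from both
sides in arithmetic terms. Section~\ref{sec5} contains the almost sure estimate,
the condition for consistency, and the examples.

\section{Some facts about Gaussian processes and dissociated sets}\label{sec2}

The letters $c$ and $C$ without indices denote positive absolute constants,
which may change from line to line, and $g$ is a standard normal variable. For
$1\le p\le\infty$, put
\[
\|f\|_{p,A}=\Bigl(\frac1A\int_0^A|f|^p\Bigr)^{1/p},\qquad
\|f\|^*_{p,A}=\sup_{0<B\le A}\|f\|_{p,B},
\]
where $p=\infty$ means the supremum norm. Both norms are nondecreasing in $p$,
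and the second is also nondecreasing in $A$.

Besides Dudley's entropy bound, we use three standard facts; see \cite{LT} for
the first two and \cite{Kr} for the third. If $N,N_1,\dots,N_n\ge0$ are
$L$-Lipschitz functions of a standard Gaussian sequence and $r\ge1$, then
\begin{equation}\label{conc}
(\E N^r)^{1/r}\le \E N+CL\sqrt r,\qquad
\E\max_{i\le n}(N_i-\E N_i)_+\le L\sqrt{2\ln(n+1)} .
\end{equation}
For either of the above norms of a centered Gaussian process with variance at
most $S^2$, one can take $L=S$. Next, the equivalence of moments of
vector-valued Gaussian chaos and the Paley--Zygmund inequality give
\begin{equation}\label{pz}
\PP\bigl\{\|Y_T\|_{p,A}\ge\tfrac12\E\|Y_T\|_{p,A}\bigr\}\ge c .
\end{equation}
Finally, by the maximal ergodic theorem, a measurable stationary process
$\zeta\ge0$ satisfies
\begin{equation}\label{erg}
\E\Bigl(\sup_{A>0}\frac1A\int_0^A\zeta(t)\,dt\Bigr)^2\le4\E\zeta^2(0).
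\end{equation}

We may assume that $X(t)=\re\int e^{i\lambda t}Z(d\lambda)$, where the real and
imaginary parts of $Z$ are independent Gaussian white noises with control
measure $F$. Let $F^s$ be the symmetric measure on $\mathbb R$ with Fourier
transform $\rho$. Denote
\[
D(x)=\int_0^1e^{ixt}dt,\qquad
\sigma^2=\iint|D(T(\lambda-\lambda'))|^2F^s(d\lambda)F^s(d\lambda')
=\frac1{T^2}\int_0^T\!\!\int_0^T\rho^2(t-t')\,dt\,dt' .
\]

\begin{lem}\label{l:var}
For $1\le p<\infty$, we have $\sigma/2\le(C_p/A)^{1/p}\le\sqrt2\,\sigma$.
\end{lem}

\begin{proof}
By the Isserlis formula,
\[
\E Y_T^2(\tau)=\iint\bigl(1+\cos(\lambda+\lambda')\tau\bigr)
|D(T(\lambda-\lambda'))|^2F^s(d\lambda)F^s(d\lambda')\le2\sigma^2 .
\]
Since $\sin x/x\ge-1/4$, the average of this function over $[0,A]$ is at least
$3\sigma^2/4$. So the average of its square root is at least
$3\sigma/(4\sqrt2)>\sigma/2$.
\end{proof}

Let $X'$ be an independent copy of $X$, and let $\E'$ be the conditional
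expectation given $X'$. Put
\[
d_T(\lambda)=\frac1T\int_0^Te^{i\lambda t}X'(t)\,dt,\qquad
G_T(\tau)=\frac1T\int_0^TX(t+\tau)X'(t)\,dt
=\re\int e^{i\lambda\tau}d_T(\lambda)Z(d\lambda).
\]
Given $X'$, the process $G_T$ is Gaussian and stationary in $\tau$, with
spectral measure $|d_T|^2F$. The paths of $X$ and $X'$ are locally square
integrable, so $Y$ and $G$ are continuous in $(T,\tau)$. The next lemma is the
usual Gaussian decoupling inequality (cf.\ \cite{DG}).

\begin{lem}\label{l:dec}
Let $\Phi\ge0$ be a convex functional on continuous functions of $(T,\tau)$ that
is lower semicontinuous for locally uniform convergence. Then
$\E\Phi(Y)\le\E\Phi(2G)$.
\end{lem}

\begin{proof}
Write $G=B(X,X')$, where $B$ is bilinear. The processes $U=(X+X')/\sqrt2$ and
$V=(X-X')/\sqrt2$ are independent copies of $X$. Moreover, $Y$ is the
conditional mean, given $X$, of $B(X,X)-B(X',X')=B(U,V)+B(V,U)$. It remains to
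use Jensen's inequality and convexity.
\end{proof}

\begin{defin}
For $2^{j-1}<T\le2^j$, $j\in\mathbb Z$, put $h=h(T)=2^{-j-3}$, so that
$1/16<hT\le1/8$. The intervals $I_k=[(k-1)h,kh)$, $k\ge1$, are the \emph{cells}
of generation $j$, and $a_k=F(I_k)$ are their \emph{masses}.
\end{defin}

We need the following form of the large sieve inequality, with Gallagher's
proof \cite{G}.

\begin{lem}\label{l:sieve}
If $x\in L_2[0,T]$ and $d(\lambda)=T^{-1}\int_0^Te^{i\lambda t}x(t)\,dt$, then
$\sum_k\sup_{I_k}|d|^2\le C\|x\|_{2,T}^2$.
\end{lem}

\begin{proof}
Sum the inequalities
$\sup_{I_k}|d|^2\le2h^{-1}\int_{I_k}|d|^2+2h\int_{I_k}|d'|^2$. By Plancherel's
theorem, $\int|d|^2=2\pi T^{-1}\|x\|_{2,T}^2$ and
$\int|d'|^2\le2\pi T\|x\|_{2,T}^2$.
\end{proof}

Thus the quantities $v_k=(\int_{I_k}|d_T|^2dF)^{1/2}$ and $w_k=\sup_{I_k}|d_T|$
satisfy
\begin{equation}\label{vw}
v_k\le\sqrt{a_k}\,w_k,\qquad \sum_kw_k^2\le C\|X'\|_{2,T}^2 .
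\end{equation}

\begin{defin}
A finite set $Q$ of positive integers is \emph{dissociated} (or
quasi-independent) if its subsets have distinct sums. Equivalently,
$\sum_{k\in Q}\varepsilon_kk\ne0$ for every nonzero
$\varepsilon\in\{0,\pm1\}^Q$. We write $q(\Lambda)$ for the largest size of a
dissociated subset of $\Lambda$. For $1\le p\le\infty$, put
\[
\beta_p(T)=\sup\Bigl\{\sum_{k\in Q}a_k:\ Q\text{ is dissociated},\
|Q|\le p\Bigr\}.
\]
\end{defin}

\begin{thm}[Bourgain \cite{B}; see also {\cite[Section~4]{Ka}}]\label{t:B}
There is an integer $K\ge2$ with the following property. Let $B_1,\dots,B_n$ be
disjoint dissociated sets with $|B_1|\ge K$ and $|B_{i+1}|\ge K|B_i|$. Then
there are subsets $B_i'\subset B_i$ with $|B_i'|\ge|B_i|/10$ whose union is
dissociated.
\end{thm}

For Gaussian trigonometric polynomials and $p=\infty$, the next estimate is due
to Rodr\'iguez-Piazza. We prove the version for cells directly.

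\begin{lem}\label{l:dim}
Let $\Lambda$ be finite, and let $\xi$ be a centered stationary Gaussian process
with variance $S^2$ whose spectral measure is carried by
$\bigcup_{k\in\Lambda}I_k$. Then, for $1\le p\le\infty$,
\[
\E\|\xi\|^*_{p,T}\le CS\sqrt{\min\{p,q(\Lambda)\}} .
\]
\end{lem}

\begin{proof}
The bound $CS\sqrt p$ follows from \eqref{erg} with $\zeta=|\xi|^p$. It remains
to prove that $\E\|\xi\|_{\infty,T}\le C\sqrt q$ when $S=1$ and $q=q(\Lambda)$.

Let $n\ge1$ be an integer, $N=qn$, and $k_1,\dots,k_N\in\Lambda$. Each subset
sum of this sequence has a representation $\sum_kz_kk$, where $k$ runs over the
distinct values of the sequence, the $z_k$ are nonnegative integers, and
$\sum z_k\le N$. Choose $z$ with the least $\sum z_k$, and among these the
lexicographically least. The support of $z$ is dissociated. Indeed, a relation
$\varepsilon$ on the support would give two representations $z\pm\varepsilon$,
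one of which precedes $z$. Hence the number of distinct subset sums is at most
\[
\binom{N+q}{q}\sum_{i\le q}\binom Ni\le(2en)^q(en)^q\le(4n)^{2q}.
\]
The integral $\int_0^{2\pi}\prod_i\cos^2(k_i\theta/2)\frac{d\theta}{2\pi}$ is
the probability that two independent uniform subsets of indices give the same
sum. It is therefore at least $(4n)^{-2q}$.

Let $\nu_k$ be the spectral mass of $\xi$ in $I_k$, and let
$\phi(\theta)=(\sum_k\nu_k\sin^2(k\theta/2))^{1/2}$. Averaging over independent
$k_1,\dots,k_N$ with distribution $\nu$, we get
\[
\int_0^{2\pi}(1-\phi^2(\theta))^{qn}\,\frac{d\theta}{2\pi}\ge(4n)^{-2q}.
\]
For $0<\epsilon\le1$, take $n=\lceil C\epsilon^{-4}\rceil$ with $C$ so large
that $e^{-n\epsilon^2}\le\frac12(4n)^{-2}$. Then the set $\{\phi\le\epsilon\}$
has normalized measure at least $\frac12(4n)^{-2q}$. Since
$\phi(\theta-\theta')$ is an invariant pseudometric, the circle can be covered
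by $2(4n)^{2q}$ balls of radius $2\epsilon$. Also,
\[
\bigl(\E(\xi(\tau+t)-\xi(\tau))^2\bigr)^{1/2}\le2\phi(ht)+h|t| .
\]
Intersect the preimages of these balls under $\tau\mapsto h\tau$ with intervals
of length $\epsilon T$. This covers $[0,T]$ by at most $(C/\epsilon)^{Cq}$ sets
of diameter at most $9\epsilon$ in the canonical metric of $\xi$. Dudley's bound
gives the result.
\end{proof}

\section{The optimal order of the critical value}\label{sec3}

Let $\kappa=\kappa(p,A,T,\delta)$ be the infimum of all $x>0$ such that
\[
\PP\Bigl\{\int_0^A|\hat\rho_T(\tau)-\rho(\tau)|^pd\tau>x^pC_p\Bigr\}\le\delta
\]
for every process $X$ of the class described in Section~\ref{sec1}.

\begin{thm}\label{t:crit}
Let $1\le p<\infty$, $A>0$, $T>0$, and $0<\delta\le1/2$. Put $u=\ln(1/\delta)$
and $\ell=\min\{p,\ln(1+A/T)\}$. Then
\[
c\bigl(\sqrt p+u+\sqrt{u\ell}\bigr)\le\kappa\le
C\bigl(\sqrt p+u+\sqrt{u\ell}\bigr).
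\]
\end{thm}

\begin{proof}
\emph{The upper bound.} We have $|D(T(\lambda-\lambda'))|\ge1/2$ for
$\lambda,\lambda'\in I_k$, and $F^s(I_k)\ge a_k/2$. Hence
$\sum a_k^2\le16\sigma^2$. Let $H$ consist of the indices of the
$n=\lceil p\rceil$ heaviest cells. Then
\[
\max_ka_k\le4\sigma,\qquad \sum_{k\in H}a_k\le4\sigma\sqrt n,\qquad
\max_{k\notin H}a_k\le4\sigma/\sqrt n .
\]
Consider the following two seminorms of the path of $X'$ on $[0,T]$:
\[
S=\Bigl(\sum_kv_k^2\Bigr)^{1/2},\qquad
V=\sum_{k\in H}v_k+\sqrt n\Bigl(\sum_{k\notin H}v_k^2\Bigr)^{1/2}.
\]
We have $\E S^2=\sigma^2$ and $V\le\sqrt{2n}\,S$. By \eqref{vw},
$S\le C\sqrt\sigma\|X'\|_{2,T}$ and $V\le Cn^{1/4}\sqrt\sigma\|X'\|_{2,T}$. In
the notation of Lemma~\ref{l:sieve}, the variance of $T^{-1}\int_0^TxX'\,dt$ for
real $x$ equals $\int|d|^2dF\le C\sigma\|x\|_{2,T}^2$. So the covariance
operator of $X'$ in $L_2([0,T],dt/T)$ has norm at most $C\sigma$. Thus
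\eqref{conc} applies to $S$ with $L=C\sigma$ and to $V$ with $L=Cn^{1/4}\sigma$.
For $r\ge1$, it gives
\begin{equation}\label{SV}
(\E S^r)^{1/r}\le C\sigma\sqrt r,\qquad
(\E V^r)^{1/r}\le C\sigma(\sqrt n+n^{1/4}\sqrt r)\le C\sigma(\sqrt p+r).
\end{equation}

Now condition on $X'$. Let $G^H$ be the part of $G_T$ with frequencies in the
cells indexed by $H$. Since $\E|g|^p\le p^{p/2}$, we have
$\E'\|G_T\|_{p,A}\le\sqrt p\,S$ and $\E'\|G_T-G^H\|_{p,A}\le V$. Apply
Lemma~\ref{l:dim} to each cell of $H$ separately. It shows that the supremum of
$|G^H|$ over any interval of length $T$ has conditional mean at most $CV$.
Covering $[0,A]$ by $\lceil A/T\rceil$ such intervals, we obtain from
\eqref{conc} that
\[
\E'\|G^H\|_{\infty,A}\le CV+S\sqrt{2\ln(2+A/T)} .
\]
Together these bounds give $\E'\|G_T\|_{p,A}\le CV+CS\sqrt{1+\ell}$. By
\eqref{conc} again,
\[
(\E'\|G_T\|_{p,A}^r)^{1/r}\le CV+CS(\sqrt\ell+\sqrt r).
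\]
Lemma~\ref{l:dec} and \eqref{SV} now yield
$(\E\|Y_T\|_{p,A}^r)^{1/r}\le C\sigma(\sqrt p+r+\sqrt{r\ell})$. The upper bound
follows from Markov's inequality with $r=\max\{1,u\}$ and Lemma~\ref{l:var}.

\emph{The lower bound.} We give one process for each term. For $\rho\equiv1$, we
have $Y_T\equiv g^2-1$ and $(C_p/A)^{1/p}=\sqrt2$. Hence $\kappa\ge cu$.

Next, let $F$ consist of unit masses at $\lambda_i=2\pi L^i/T$,
$1\le i\le n=\lceil p\rceil$, where $L\ge2$ is an integer. By orthogonality,
$Y_T(\tau)=\sum_i(e_i-1)\cos\lambda_i\tau$, where the $e_i$ are independent
standard exponential variables. In particular, $(C_p/A)^{1/p}\le\sqrt n$. Let
$\tau$ be uniform on $[0,A]$. By Weyl's criterion, the law of
$(\lambda_i\tau)_{i\le n}$ modulo $2\pi$ tends to the uniform law as
$L\to\infty$. So for large $L$ and every choice of signs, the inequalities
$\pm\cos\lambda_i\tau>1/2$ hold simultaneously on a proportion at least $4^{-n}$
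of $[0,A]$. Since $n\le2p$, we get
$\|Y_T\|_{p,A}\ge\frac1{32}\sum_i|e_i-1|$. As $\PP\{|e_i-1|\le0.1\}<1/8$,
Markov's inequality shows that the sum exceeds $n/20$ with probability at least
$3/4$. Hence $\kappa\ge c\sqrt p$.

For the third term, we may assume that both $u$ and $\ell$ exceed a large
absolute constant, since otherwise $\sqrt{u\ell}\le C(\sqrt p+u)$. Rescale time
so that $T=1$. Let $X(t)=W(t+1)-W(t)$, where $W$ is a Wiener process. Then
$\rho(\tau)=(1-|\tau|)_+$ and $(C_p/A)^{1/p}\le\sqrt2$. Condition on the
increments of $W$ on $[0,2]$. The process $Y_1(\tau)$, $\tau\ge2$, becomes
centered, Gaussian, and stationary, and its values at distance at least $2$ are
independent. Its variance is
\[
s^2=\int_0^2\Bigl(\int_0^1X(t)\mathbf 1_{\{t\le y\le t+1\}}dt\Bigr)^2dy
\ge\frac12\Bigl(\int_0^1X(t)\,dt\Bigr)^2,
\]
and the right-hand side is distributed as $g^2/3$.

Since $\ell$ is large,
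$\varpi=\PP\{|g|>\sqrt\ell\}\ge64e^{-\ell}\ge32/(A-2)$. The proportion of
$[2,A]$ on which $|Y_1|>s\sqrt\ell$ has conditional mean $\varpi$ and
conditional variance at most $4\varpi/(A-2)\le\varpi^2/8$. With conditional
probability at least $1/2$, this proportion is at least $\varpi/2$, and then
\begin{equation}\label{tri}
\|Y_1\|_{p,A}\ge(\varpi/4)^{1/p}s\sqrt\ell\ge e^{-1}s\sqrt\ell .
\end{equation}
Since $u$ is large, $\PP\{s^2>u/3\}\ge\PP\{g^2>u\}>2\delta$. Hence
$\kappa\ge c\sqrt{u\ell}$.
\end{proof}

Let $\mathbb H$ state that the covariance function of $X$ coincides on
$[0,T+A]$ with a given continuous covariance function $\rho$. With the constant
$C$ of Theorem~\ref{t:crit}, the following criterion has type~I error at most
$\delta$.

\begin{crt}
Reject $\mathbb H$ if and only if
\[
\Bigl(\int_0^A|\hat\rho_T(\tau)-\rho(\tau)|^pd\tau\Bigr)^{1/p}
>C\bigl(\sqrt p+u+\sqrt{u\ell}\bigr)C_p^{1/p}.
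\]
\end{crt}

\begin{remark}\label{r:general}
For $A\le T$, Theorem~\ref{t:crit} gives $\kappa\asymp\sqrt p+u$, whereas the
factor in \cite{KT} has order $p+u$. The gain is due to stationarity. Indeed,
$n$ independent copies of $g^2-1$ form a square Gaussian process whose
normalized $L_p$ norm tends to $(\E|g^2-1|^p)^{1/p}\ge cp$ as $n\to\infty$. We
have not evaluated $C$, so no numerical gain for small $p$ is claimed.
\end{remark}

\section{Two-sided estimates for the $L_p$ norm of the error of the
correlogram}\label{sec4}

We now take $A=T$ and estimate the error for an individual process. The
constants do not depend on $p$, so the uniform metric is included.

\begin{thm}\label{t:two}
For all $T>0$ and $1\le p\le\infty$,
\[
c\,\beta_p(T)\le\E\|\hat\rho_T-\rho\|_{p,T}\le C\sqrt{\rho(0)\beta_p(T)} .
\]
\end{thm}

\begin{proof}
We may assume that $\rho(0)=1$.

\emph{The upper bound.} For $m\ge0$, put
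$\Lambda_m=\{k:2^{-m-1}<a_k\le2^{-m}\}$ and $q_m=q(\Lambda_m)$. Note that
$q_m\le|\Lambda_m|\le2^{m+1}$. Grouping the levels as in Bourgain's argument
\cite{B,Ka}, we first show that
\begin{equation}\label{merge}
\sum_m2^{-m}\min\{p,q_m\}\le C\beta_p(T).
\end{equation}
Put $n_m=\min\{\lfloor p\rfloor,q_m\}$, where $\lfloor\infty\rfloor=\infty$. For
$i\ge0$, let $m_i$ be the least $m$ with $K^i\le n_m<K^{i+1}$; we omit those $i$
for which there is no such $m$. The left-hand side of \eqref{merge} is at most
$4K\sum_iK^i2^{-m_i}$. The term of this sum with $i=0$ is at most
$2\beta_p(T)$, since singletons are dissociated. For any finite set of indices
$i\ge1$, choose dissociated sets $B_i\subset\Lambda_{m_i}$ of size $K^i$.
Theorem~\ref{t:B} gives a dissociated set $Q\subset\bigcup B_i$ with
$\sum_{k\in Q}a_k\ge\frac1{20}\sum K^i2^{-m_i}$. Since
$|Q|\le\sum K^i\le2\lfloor p\rfloor$, we have $\sum_{k\in Q}a_k\le2\beta_p(T)$.
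This proves \eqref{merge}.

Let $G_{T,m}$ be the part of $G_T$ with frequencies in
$\bigcup_{k\in\Lambda_m}I_k$. Its conditional variance $S_m^2$ is at most
$2^{-m}\sum_{k\in\Lambda_m}w_k^2$. By the Cauchy--Schwarz inequality,
\eqref{vw}, and \eqref{merge},
\begin{equation}\label{key}
\sum_mS_m\sqrt{\min\{p,q_m\}}\le C\sqrt{\beta_p(T)}\,\|X'\|_{2,T}.
\end{equation}
By Lemma~\ref{l:dim}, the same bound holds for $\sum_m\E'\|G_{T,m}\|^*_{p,T}$.
The case $p=\infty$ shows that the series $G_T=\sum_mG_{T,m}$ converges
uniformly on $[0,T]$ almost surely. Taking expectations and applying
Lemma~\ref{l:dec}, we obtain the upper bound.

\emph{The lower bound.} Let $Q$ be dissociated, $|Q|\le p$, and $a_k>0$ for
$k\in Q$. The variables $e_k=|Z(I_k)|^2/(2a_k)$, $k\in Q$, are independent and
standard exponential. The signs $\varepsilon_k=\operatorname{sign}(e_k-\ln2)$
satisfy $\E\varepsilon_k=0$ and $\E\varepsilon_ke_k=\ln2$. Consider the random
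Riesz product
\[
R(\tau)=\prod_{k\in Q}(1+\varepsilon_k\cos kh\tau).
\]
We have $0\le R\le2^{|Q|}$. Since $Q$ is dissociated, the average of $R$ over
$[0,2\pi/h]$ is $1$. Thus $\|R\|_{1,T}\le32\pi$, and for the conjugate exponent
$p'$,
\begin{equation}\label{riesz}
\|R\|_{p',T}\le\|R\|_{1,T}^{1/p'}\|R\|_{\infty,T}^{1/p}\le64\pi .
\end{equation}

Put $f_k(t)=a_k^{-1}\int_{I_k}e^{i\lambda t}F(d\lambda)$. The process
$X(t)-\sum_{k\in Q}\re(Z(I_k)f_k(t))$ is independent of the variables $Z(I_k)$,
$k\in Q$. Given the moduli of these variables, their arguments are independent
and uniform. Therefore,
\[
\E\bigl(Y_T(\tau)\mid e_k,\,k\in Q\bigr)=\sum_{k\in Q}a_k(e_k-1)\chi_k(\tau),
\qquad
\chi_k(\tau)=\frac1T\int_0^T\re\bigl(f_k(t+\tau)\overline{f_k(t)}\bigr)dt .
\]
It follows that
$\E Y_T(\tau)R(\tau)=\ln2\sum_{k\in Q}a_k\chi_k(\tau)\cos kh\tau$.

The number $\chi_k(\tau)$ is an average of
$\cos(\lambda\tau+(\lambda-\lambda')t)$ over $\lambda,\lambda'\in I_k$ and
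$t\in[0,T]$. Hence $|\chi_k(\tau)-\cos kh\tau|\le2hT\le1/4$ on $[0,T]$. The
average $y$ of $\cos^2kh\tau$ over $[0,T]$ is at least $3/8$. So the average of
$\chi_k(\tau)\cos kh\tau$ is at least $y-\sqrt y/4>1/5$. By H\"older's
inequality and \eqref{riesz},
\[
64\pi\,\E\|Y_T\|_{p,T}\ge\frac1T\int_0^T\E Y_T(\tau)R(\tau)\,d\tau
\ge\frac{\ln2}5\sum_{k\in Q}a_k .\qedhere
\]
\end{proof}

\begin{remark}
Neither power of $\beta_p$ can be improved. By Lemma~\ref{l:var} and the
equivalence of moments, $\E\|Y_T\|_{2,T}\asymp\sigma$. For
$\rho(\tau)=e^{-|\tau|}$ and $T\ge1$, we have
$\sigma^2\asymp\beta_2(T)\asymp1/T$. For
$\rho(\tau)=\epsilon+(1-\epsilon)e^{-|\tau|}$, $0<\epsilon<1$, both $\sigma$ and
$\beta_2(T)$ tend to $\epsilon$ as $T\to\infty$.
\end{remark}

\section{A necessary and sufficient condition for the consistency of the
correlogram}\label{sec5}

We next show that the upper bound of Theorem~\ref{t:two} holds asymptotically
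along almost every path. Since $\sigma$ may decrease very slowly, a union bound
over the dyadic values of $T$ does not suffice. Instead, we show that the cells
of a given mass $\alpha$ produce only polynomially many, in $1/\alpha$,
essentially different contributions as $T$ varies.

\begin{thm}\label{t:as}
If $F$ has no atoms, then with probability one
\[
\limsup_{T\to\infty}\ \sup_{1\le p\le\infty}
\Bigl(\|\hat\rho_T-\rho\|_{p,T}-C\sqrt{\rho(0)\beta_p(T)}\Bigr)\le0 .
\]
\end{thm}

\begin{proof}
Let $\rho(0)=1$. As $F$ has no atoms, $\E Y_T^2(0)=2\sigma^2\to0$. So, by
Birkhoff's theorem, $\|X\|_{2,T}$ and $\|X'\|_{2,T}$ tend to $1$ almost surely.
Put $M=\sup_T\|X'\|_{2,T}$. By \eqref{erg}, $\E M^4\le12$.

Fix $\theta\in(1/2,1]$, and let $T_j=\theta2^j$, $j\ge0$. We write $d_j$,
$G_{j,m}$, $S_{j,m}$, and $q_{j,m}$ for the objects of the previous proof with
$T=T_j$. In Steps 1 and 2, the number $m$ is fixed and $\alpha=2^{-m}$.

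\emph{Step 1.} We split the generations containing cells of mass in
$(\alpha/2,\alpha]$ into at most $C\alpha^{-9}$ finite nonrandom blocks so that
\begin{equation}\label{omega}
\E\omega_m\le C\alpha^{1/4},\qquad
\omega_m=\sup\bigl\{\|G_{j,m}-G_{l,m}\|_{\infty,T_j}:\
j\le l\text{ lie in one block}\bigr\}.
\end{equation}

Consider all cells of generations $j\ge0$ with mass in $(\alpha/2,\alpha]$. Such
a cell cannot contain two disjoint cells of this kind. So those contained in a
given maximal one form a nested \emph{chain}. There are at most $2/\alpha$
chains, and each is finite because $F$ has no atoms. A chain $\gamma$ consists
of cells $I_\gamma^j$ whose generations $j$ fill an interval of integers
$J_\gamma$. Choose a point $\lambda_\gamma$ in its smallest cell. Summing over
the chains with $j\in J_\gamma$, put
\begin{align*}
P_j(\tau)&=\re\sum_\gamma Z(I_\gamma^j)d_j(\lambda_\gamma)e^{i\lambda_\gamma\tau},\\
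U_j(t)&=\re\sum_\gamma\int_{I_\gamma^j}
\bigl(e^{i\lambda t}-e^{i\lambda_\gamma t}\bigr)Z(d\lambda),\qquad
r_j=T_j^2\sum_\gamma\int_{I_\gamma^j}(\lambda-\lambda_\gamma)^2F(d\lambda).
\end{align*}
Then $G_{j,m}(\tau)-P_j(\tau)=T_j^{-1}\int_0^{T_j}U_j(t+\tau)X'(t)\,dt$, and
$\E U_j^2(t)\le4r_j$ on $[0,2T_j]$. Hence
\[
\|G_{j,m}-P_j\|_{\infty,T_j}\le\sqrt2\,M\|U_j\|_{2,2T_j},\qquad
\E\|U_j\|_{2,2T_j}^4\le48r_j^2 .
\]
Each $\lambda$ belongs to the cells of at most one chain, and
$T_j|\lambda-\lambda_\gamma|\le1/8$ for $\lambda\in I_\gamma^j$. Summing a
geometric series, we get $\sum_jr_j\le1$. Call $j$ \emph{exceptional} if
$r_j>\alpha$. There are at most $1/\alpha$ exceptional $j$, and the sum of
$r_j^2$ over the others is at most $\alpha$. Therefore,
\begin{equation}\label{tones}
\E\sup_{j\text{ not exceptional}}\|G_{j,m}-P_j\|_{\infty,T_j}\le C\alpha^{1/4}.
\end{equation}

We turn to the coefficients of $P_j$. For $0<2x\le y$, the number $|D(x)-D(y)|$
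is at most $\min\{2,y\}$ and at most $\min\{2,4/x\}$. Thus
\[
|D(x)-D(y)|^2\le8\min\{1,y\}\min\{1,1/x\}
\le64\Bigl(\frac1{1+x}-\frac1{1+y}\Bigr).
\]
The function
\[
\psi_\gamma(j)=F(I_\gamma^j)
+\int\frac{F^s(d\lambda)}{1+T_j|\lambda+\lambda_\gamma|},\qquad j\in J_\gamma,
\]
is nonincreasing and takes values in $[0,2]$. For $j<l$ in $J_\gamma$, we obtain
\[
\E|d_j(\lambda_\gamma)-d_l(\lambda_\gamma)|^2
=\int|D(T_j(\lambda+\lambda_\gamma))-D(T_l(\lambda+\lambda_\gamma))|^2F^s(d\lambda)
\le64(\psi_\gamma(j)-\psi_\gamma(l)).
\]
The same bound holds for $\E|Z(I_\gamma^j)-Z(I_\gamma^l)|^2$. Let $\zeta_j$ be
either of the Gaussian sequences $d_j(\lambda_\gamma)$ and $Z(I_\gamma^j)$, and
let $\osc_J$ denote the oscillation on $J$. Dudley's bound and \eqref{conc},
applied to the real and imaginary parts, give
\begin{equation}\label{osc}
\E(\osc_J\zeta)^4\le C(\osc_J\psi_\gamma)^2
\quad\text{for every interval }J\subset J_\gamma .
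\end{equation}
In particular, $\E\max_{j\in J_\gamma}|\zeta_j|^4\le C$.

Cut the integers at both ends of every $J_\gamma$, on both sides of every
exceptional $j$, and wherever one of the numbers
$\lfloor\alpha^{-8}\psi_\gamma(j)\rfloor$ changes. The \emph{blocks} are the
resulting intervals that lie in some $J_\gamma$. There are at most
$C\alpha^{-9}$ of them. By \eqref{osc}, the sum of $\E(\osc_J\zeta)^4$ over the
blocks $J\subset J_\gamma$ is at most $C\alpha^8$. So the largest oscillation of
the product $Z(I_\gamma^j)d_j(\lambda_\gamma)$ on a block has mean at most
$C\alpha^2$. Summing over the chains, we see that the supremum of
$|P_j(\tau)-P_l(\tau)|$, over all $\tau$ and all $j,l$ in a common block, has
mean at most $C\alpha$. Each exceptional $j$ is a block by itself, so this and
\eqref{tones} prove \eqref{omega}.

\emph{Step 2.} Condition on $X'$. For
$p\in\mathcal P=\{1,2,\dots,2^{m+1},\infty\}$, put
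\[
N_{j,p}=\|G_{j,m}\|^*_{p,T_j},\qquad \mu_{j,p}=\E'N_{j,p},\qquad
\eta_m=\sup_{j\ge0,\ p\in\mathcal P}(N_{j,p}-\mu_{j,p})_+ .
\]
Outside the blocks, $N_{j,p}=0$. By \eqref{vw}, $S_{j,m}\le CM\sqrt\alpha$, so
Lemma~\ref{l:dim} gives $\mu_{j,p}\le CM$. For each $p$, divide each block into
at most $C/\alpha$ groups, on each of which $\mu_{j,p}$ varies by at most
$\alpha M$. The groups depend only on $X'$. Let $l$ be the largest element of
the group containing $j$. Since $\|\cdot\|^*_{p,A}$ is nondecreasing in $A$, we
have $N_{j,p}\le N_{l,p}+\omega_m$. Thus
\[
N_{j,p}-\mu_{j,p}\le N_{l,p}-\mu_{l,p}+\alpha M+\omega_m .
\]
At most $C\alpha^{-11}$ pairs $(l,p)$ occur here. By \eqref{conc}, the maximum
of $(N_{l,p}-\mu_{l,p})_+$ over these pairs has conditional mean at most
$CM\sqrt{\alpha(m+1)}$. Together with \eqref{omega}, this gives
$\E\eta_m\le C2^{-m/4}$.

Rounding an arbitrary $p$ up to $\mathcal P$ at most doubles
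$\min\{p,q_{j,m}\}$, because $q_{j,m}\le2^{m+1}$. By Lemma~\ref{l:dim}, for all
$j\ge0$ and $1\le p\le\infty$,
\begin{equation}\label{level}
\|G_{j,m}\|_{p,T_j}\le CS_{j,m}\sqrt{\min\{p,q_{j,m}\}}+\eta_m .
\end{equation}

\emph{Step 3.} Let $m(j)$ be the least $m$ for which $\Lambda_m$ is nonempty in
generation $j$. Since $F$ is finite and has no atoms, $m(j)$ increases to
infinity. Summing \eqref{level} over $m\ge m(j)$ and using \eqref{key}, we get,
with an absolute constant $C'$,
\[
\|G_{T_j}\|_{p,T_j}\le C'\sqrt{\beta_p(T_j)}\,\|X'\|_{2,T_j}
+\sum_{m\ge m(j)}\eta_m .
\]
Apply Lemma~\ref{l:dec} to the functional
\[
\Phi_n(f)=\sup_{j\ge n}\ \sup_{p}
\Bigl(\|f_{T_j}\|_{p,T_j}-2C'\sqrt{\beta_p(T_j)}\Bigr)_+ .
\]
Since $\beta_p\le1$, it gives
\[
\E\Phi_n(Y)\le2C'\,\E\sup_{j\ge n}\bigl|\|X'\|_{2,T_j}-1\bigr|
+2\sum_{m\ge m(n)}\E\eta_m .
\]
The first term tends to zero by dominated convergence, and the second by Step~2.
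As $\Phi_n(Y)$ is nonincreasing in $n$, it tends to zero almost surely.

\emph{Step 4.} With probability one, the conclusion of Step 3 holds for all
rational $\theta$. Fix an integer $L\ge1$. For $2^{j-1}<T\le2^j$, let $T'$ be
the least multiple of $2^j/(2L)$ that is at least $T$. Then $T'\le(1+1/L)T$,
$\beta_p(T')=\beta_p(T)$, and $\|Y_{T'}\|_{p,T}\le2\|Y_{T'}\|_{p,T'}$. By the
Cauchy--Schwarz inequality,
\[
\|Y_T-Y_{T'}\|_{\infty,T}\le\frac1{LT}\int_0^{3T}X^2dt
+\Bigl(\frac1T\int_T^{(1+1/L)T}X^2dt\Bigr)^{1/2}
\Bigl(\frac1T\int_0^{3T}X^2dt\Bigr)^{1/2}.
\]
The right-hand side tends to $3/L+\sqrt{3/L}$ almost surely. Letting
$L\to\infty$, we obtain the assertion with $C=4C'$.
\end{proof}

\begin{thm}\label{t:iff}
Let $p(T)$ be any function with values in $[1,\infty]$. As $T\to\infty$, the
following statements are equivalent:
\begin{enumerate}
\item[\rm(i)] $\|\hat\rho_T-\rho\|_{p(T),T}\to0$ in probability;
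\item[\rm(ii)] $\|\hat\rho_T-\rho\|_{p(T),T}\to0$ almost surely;
\item[\rm(iii)] $\beta_{p(T)}(T)\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly, (ii) implies (i). By \eqref{pz}, (i) implies convergence in mean, and
then Theorem~\ref{t:two} gives (iii). If (iii) holds, then $F$ has no atoms,
because $\beta_p(T)\ge\max_ka_k$. So Theorem~\ref{t:as} gives (ii).
\end{proof}

\begin{remark}
Condition (iii) passes from $F$ to every finite measure that is absolutely
continuous with respect to $F$. For bounded $p(T)$, it just says that $F$ has no
atoms, since $\beta_p(T)\le p\max_ka_k$.
\end{remark}

We now check (iii) under the assumption made in \cite{KT}.

\begin{cor}\label{c:mix}
If $\rho(\tau)\to0$ as $\tau\to\infty$, then $\beta_\infty(T)\to0$, and hence
$\sup_{0\le\tau\le T}|\hat\rho_T(\tau)-\rho(\tau)|\to0$ almost surely.
\end{cor}

\begin{proof}
The cells with $k>h^{-2}$ have total mass $F([1/h,\infty))$, which tends to
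zero. For small $h$, a dissociated set $Q\subset[1,h^{-2}]$ satisfies
$2^{|Q|}\le h^{-4}$. Splitting it into nine parts, we see that it suffices to
consider sets with $2^{|Q|}\le h^{-1/2}$.

The Fourier coefficients $\hat R(n)$ of $R(\tau)=\prod_{k\in Q}(1+\cos kh\tau)$
lie in $[0,1]$, and $\hat R(k)\ge1/2$ for $k\in Q$. Let $\varphi$ be the
standard normal density, and let $\mu(d\tau)=R(\tau)h\varphi(h\tau)\,d\tau$.
Then
\[
\int\rho\,d\mu=\sum_{n\in\mathbb Z}\hat R(n)\int e^{-(n-\lambda/h)^2/2}F(d\lambda)
\ge\frac1{2\sqrt e}\sum_{k\in Q}a_k .
\]
On the other hand, $\mu(\mathbb R)\le\sum_ne^{-n^2/2}<3$ and
$\mu([-L,L])\le L\sqrt h$. Taking $L=h^{-1/4}$, we get
\[
\int\rho\,d\mu\le\rho(0)h^{1/4}+3\sup_{\tau>h^{-1/4}}|\rho(\tau)| .
\]
This bound does not depend on $Q$ and tends to zero.
\end{proof}

The first example shows that (iii) depends on the arithmetic structure of the
spectrum and not only on how thin the spectrum is. The second shows that the
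interval of lags in Corollary~\ref{c:mix} has the largest possible order.

\begin{ex}
Let $p(T)\to\infty$, however slowly; $p\equiv\infty$ is allowed. Let
$b_1>b_2>\dots$ be negative integer powers of $10$ with $b_{n+1}/b_n\to0$.
Assign a number $y_w\in[1,2]$ to each finite binary word $w$, including the
empty word. Let $F$ be the distribution of
\[
x(\omega)=1+\sum_{i\ge1}\omega_ib_i\,y_{\omega_1\dots\omega_{i-1}},
\]
where the $\omega_i$ are independent fair bits. Let $x_n(\omega)$ be the same
expression with the sum restricted to $i\le n$. Then
$0\le x-x_n\le\frac{20}9b_{n+1}$. If $\omega$ and $\omega'$ first differ in
position $i$, then $\frac79b_i\le|x(\omega)-x(\omega')|\le\frac{20}9b_i$. So $F$
has no atoms, and $X$ is ergodic. Moreover, for a fixed sequence $(b_n)$, any
two of these measures are images of each other under a bi-Lipschitz map between
their supports.

(a) Let all $y_w=1$. For small $h$, choose $n$ with $b_{n+1}<h\le b_n$. The
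$2^n$ values of $x_n$ are at least $\frac79h$ apart, so $a_k\le C2^{-n}$ for all
$k$. If $a_k>0$, then $kh$ is within $4h$ of a value of $x_n$. Let $Q$ be a
dissociated set of $q$ such indices. Each subset sum of $Q$ is within $4q$ of a
number $h^{-1}(z_0+\sum_{i\le n}z_ib_i)$ with integers $0\le z_i\le q$. Hence
$2^q\le(8q+1)(q+1)^{n+1}$, which gives $q\le Cn^2$. Therefore,
\[
\beta_\infty(T)\le Cn^22^{-n}\to0 .
\]
For every admissible sequence $(b_n)$, the correlogram is thus almost surely
uniformly consistent on $[0,T]$, although $\rho(2\pi/b_n)\to\rho(0)$.

(b) Let $1$ and all the $y_w$ be linearly independent over $\mathbb Q$. The
$2^n$ values of $x_n$ span the same rational space as $1$ and the $2^n-1$
numbers $y_w$ with $|w|<n$. So these values are linearly independent. Let
$\Delta_n>0$ be the least modulus of their nontrivial combinations with
coefficients $0,\pm1$. Given $b_1,\dots,b_n$, choose $T_n\ge n$ with
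$p(T_n)\ge2^n$ and $2^{n+1}h(T_n)<\Delta_n$. Then choose
$b_{n+1}\le\min\{h(T_n)/3,10^{-n}b_n\}$.

Take $T=T_n$. For each value of $x_n$, the corresponding points $x$ lie in at
most two cells. One of these cells has mass at least $2^{-n-1}$, and its index
satisfies $|kh-x_n|\le2h$. By the choice of $T_n$, the $2^n$ indices so obtained
are distinct and form a dissociated set. Therefore,
\[
\beta_{p(T_n)}(T_n)\ge1/2,
\]
and $\|\hat\rho_T-\rho\|_{p(T),T}$ does not tend to zero in probability.
\end{ex}

\begin{ex}
Let $A(T)/T\to\infty$. Choose $T_n\to\infty$ with $\ln(1+A(T_n)/T_n)\ge4^n$. Let
$X=\sum_{n\ge1}2^{-n/2}X_n$, where the $X_n$ are independent centered stationary
Gaussian processes with covariance functions $(1-|\tau|/T_n)_+$. Then $\rho$ is
continuous and vanishes at infinity. The conditional mean of $Y_{T_n}$ given
$X_n$ is $2^{-n}$ times the error of the correlogram of $X_n$. By Jensen's
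inequality and \eqref{tri} with $p=\ell=4^n$,
\[
\E\|Y_{T_n}\|_{\infty,A(T_n)}\ge c
\]
for all large $n$. By \eqref{pz},
$\sup_{0\le\tau\le A(T)}|\hat\rho_T(\tau)-\rho(\tau)|$ does not tend to zero in
probability.
\end{ex}

\end{document}
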